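\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{pb}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\asq}{a_{\mathrm{sq}}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Fourth-Root Laws for the Worst-Case Value of Popularity Prediction in Cache Updating}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cache holds $N$ files whose popularities follow independent finite Markov chains, and downloads at most $M$ files per slot on average. Tang et al.\ computed the least request-weighted Age of Information (AoI) attainable without knowledge of future popularities. We determine how far predictions can improve on this value at the same bandwidth. Let $\theta=N/M\geq 2$. In the worst case, a cache that knows the next $L\geq1$ slots loses a factor $1+\Theta(\min\{z,z^{1/4}\})$, where $z=\theta^2/L$, against one that knows the whole future. The lookahead needed for a constant loss is therefore quadratic in the mean refresh period. For a cache without predictions and statistically identical files whose popularity varies by a factor of at most $\kappa$, the worst loss is asymptotic to $\kappa^{1/4}/\sqrt2$ as first $\theta$ and then $\kappa$ grows. We also bound the AoI of every predictive policy from below in terms of the causal optimum, the square-root law and the peak popularities, with a best possible constant. For identical files, the results extend to a per-slot bandwidth constraint as $N\to\infty$.
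\end{abstract}

\section{Introduction and Problem Statement}

Consider a cache that serves copies of $N$ frequently changing files and renews them over a link of limited capacity. If popularities are constant, each file should be downloaded at a rate proportional to the square root of its popularity \cite{yates}. Tang, Ciblat, Wang, Wigger and Yates \cite{tang} let the popularities follow Markov chains, and showed that tracking them reduces the \emph{Age of Information (AoI)} seen by the users. Under an average bandwidth constraint, their linear program is optimal among policies that do not see future popularities. Demand can sometimes be foreseen, however, for instance when it is driven by scheduled events. We ask how much such knowledge can improve on \cite{tang}, and how far ahead it has to reach.

Earlier comparisons of online and clairvoyant updating charge a price for each download. Tseng and Hsu \cite{tseng} obtain the asymptotic ratio $e/(e-1)$ for the sum of age and download costs, and \cite{liu,hsu} add untrusted advice. For one file with time-varying weights, the priced problem is the lot-sizing model of \cite{ww}, for which a general class of deterministic online heuristics has ratio at least $2$ \cite{heuvel}. Lookahead guarantees for online optimization with switching costs are given in \cite{lin,shi}.

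These results do not settle our question, for two reasons: i) they allow the online policy to download more often than the clairvoyant one, whereas here both have the same bandwidth; and ii) the download price can dominate the sum, so that a good ratio for the sum says little about the AoI. Indeed, the ratios below are unbounded. We know of no earlier bound on them at equal bandwidth.

We use the model of \cite{tang}. Let $u_{n,t}=1$ if file $n$ is downloaded in slot $t$, and $u_{n,t}=0$ otherwise. The age starts at $X_{n,1}=1$ and obeys
\[
X_{n,t+1}=1+(1-u_{n,t})X_{n,t}.
\]
The popularity mode $R_{n,t}$ is a stationary, irreducible, finite Markov chain, and the chains of different files are independent. The expected number of requests, or \emph{weight}, is $w_{n,t}=\omega_n(R_{n,t})>0$, with mean $\overline\omega_n$. Files are \emph{identical} if they have the same transition matrix and the same function $\omega$.

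For $L\in\{0,1,\ldots,\infty\}$, a policy has \emph{lookahead} $L$ if its decisions in slot $t$ depend only on the modes up to slot $t+L$ and on private randomness. Let $\Pi_L$ be the set of such policies for which the following limits exist:
\begin{align*}
a_\pi&=\lim_{T\to\infty}\frac1T\,\E_\pi\sum_{t\leq T}\sum_{n}w_{n,t}X_{n,t},\\
d_\pi&=\lim_{T\to\infty}\frac1T\,\E_\pi\sum_{t\leq T}\sum_{n}u_{n,t}.
\end{align*}
The bandwidth is a real number $M\in(0,N)$, and $\theta=N/M$.

\begin{pb}[Per-slot constraint]
\[
a_L^{\mathrm{hard}}=\inf\Big\{a_\pi:\pi\in\Pi_L,\ \sum_n u_{n,t}\leq M\ \ \forall t\Big\}.
\]
\end{pb}
\begin{pb}[Relaxed problem]
\[
a_L=\inf\{a_\pi:\pi\in\Pi_L,\ d_\pi\leq M\}.
\]
\end{pb}

The value computed in \cite{tang} is $a_0$, and no predictor can do better than $a_\infty$. We also put
\[
\Omega=\sum_n\overline\omega_n,\qquad
\asq=\frac1{2M}\Big(\sum_n\sqrt{\overline\omega_n}\Big)^2 .
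\]
Up to the effects of slotting, $\asq$ is the AoI of the square-root law tuned to the mean popularities. Since ages are at least $1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:basic}
2\asq\leq\theta\,\Omega\leq\theta\, a_\infty .
\end{equation}

Section~\ref{sec:relaxed} treats Problem~2 for files that need not be identical. It bounds $a_\infty$ from below and finds the order of the worst ratio $a_L/a_\infty$. Section~\ref{sec:asymp} treats identical files. It derives sharp asymptotic constants and passes to Problem~1 as $N\to\infty$. Section~\ref{sec:ccl} concludes, and the Appendix constructs the policy that attains the fourth-root bound.

\section{Bounds for the Relaxed Problem}\label{sec:relaxed}

\subsection{A bound on the Lagrange multiplier}

Fix a horizon $T$ and a file, whose index we omit. A download in slot $s-1$ is called a \emph{refresh} at $s$. A \emph{schedule} is a set $S\subseteq\{2,\ldots,T+1\}$ of refreshes. Let $Y_t(S)=X_t-1$ be the distance from $t$ back to the last element of $S\cup\{1\}$ not exceeding $t$, and let
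\[
C(S)=\sum_{t\leq T}w_tY_t(S).
\]
With lookahead $L$, the decision whether $s\in S$ may use $w_1,\ldots,w_{s+L-1}$.

\begin{lemma}\label{lem:W}
For every finite $L$ there is a number $W\geq0$ with the following properties.

i) For every $T$, the schedules $S_1,\ldots,S_N$ of any $T$-slot policy with lookahead $L$ satisfy
\begin{equation}\label{eq:dual}
a_L+WM\leq\Omega+\frac{WN}{T}+\frac1T\sum_n\E\big[C(S_n)+W|S_n|\big].
\end{equation}

ii) $WM\leq2\asq$, and hence $WN\leq\theta^2a_\infty$.
\end{lemma}

\begin{IEEEproof}
The value $a_L$ is finite and non-increasing in the bandwidth. It is convex because two policies can be mixed by an initial coin toss. Let $-W$ be a subgradient at $M$. Then $a_L+WM\leq a_\pi+Wd_\pi$ for all $\pi\in\Pi_L$ with $d_\pi>0$. Repeat the $T$-slot policy in frames, downloading every file in the last slot of each frame. Stationarity gives \eqref{eq:dual}.

For ii), suppose $W>0$ and fix $\eta,\delta\in(0,1)$. Restrict a nearly optimal policy to $T$ slots. For large $T$ we have $WN/T\leq\eta$, its expected AoI per slot is at most $a_L+2\eta$, and its expected number $d$ of downloads per slot is at most $M+\eta$. The slack in \eqref{eq:dual} is then at most $(3+W)\eta$, and \eqref{eq:dual} also gives $d\geq M-3\eta/W$.

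For a download of file $n$ in slot $t$, let $t'$ be the slot of the next download, or $T$ if there is none. Put $m=\sum_{t<u\leq t'}w_{n,u}$. Cancelling the download raises the cost by $X_{n,t}m$. Let $\hat m$ be the conditional mean of $m$ given the private randomness and the modes up to slot $t+L$. Call the download \emph{cheap} if $X_{n,t}\hat m\leq(1-\delta)W$.

Simulate the policy, and cancel each cheap download unless the preceding download of that file was cancelled. The new policy has lookahead $L$. It cancels at least half of the cheap downloads, and never two consecutive downloads of a file. If $d'$ is the expected number of cheap downloads per slot, the right side of \eqref{eq:dual} thus falls by at least $\delta Wd'/2$. Hence $d'\leq2(3+W)\eta/(\delta W)$.

Summing over the downloads of file $n$, we have $\sum X_{n,t}\leq T$ and $\E\sum\hat m\leq T\overline\omega_n$. By Cauchy--Schwarz,
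\[
(d-d')\sqrt{(1-\delta)W}\leq\frac1T\sum_n\E\sum\sqrt{X_{n,t}\hat m}\leq\sum_n\sqrt{\overline\omega_n}.
\]
Let $\eta\to0$ and then $\delta\to0$ to get $WM\leq2\asq$. The last claim follows from \eqref{eq:basic}.
\end{IEEEproof}

We apply \eqref{eq:dual} by running a one-file rule on every file and comparing it with the schedules $S_n^*$ of a nearly optimal policy in $\Pi_\infty$. We let $T\to\infty$ and then let the suboptimality vanish. In this limit $\frac1T\sum_n\E|S_n^*|$ is at most $M$, and $\frac1T\sum_n\E C(S_n^*)$ becomes
\[
A:=a_\infty-\Omega.
\]

\subsection{A lower bound for every predictive policy}

\begin{thm}\label{thm:gm}
For every instance of Problem~2,
\begin{align}
a_1&\leq a_\infty+2\sqrt{a_\infty\asq},\label{eq:gm1}\\
a_0&\leq a_\infty+2\sqrt{a_\infty\asq}+\sum_n\max_r\omega_n(r).\label{eq:gm0}
\end{align}
The factor $2$ cannot be lowered in either inequality.
\end{thm}

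Writing $\tilde a_0=(a_0-\sum_n\max_r\omega_n(r))^+$, we obtain
\[
a_\infty^{\mathrm{hard}}\geq a_\infty\geq\big(\sqrt{\asq+\tilde a_0}-\sqrt{\asq}\big)^2 .
\]
The linear program of \cite{tang} therefore certifies a limit on all predictors. When $\tilde a_0/\asq$ is small, the bound is about $\tilde a_0^2/(4\asq)$.

The proof uses the fractional ski-rental method and its rounding, as in \cite{bjn,tseng}. We use constant increments so that downloads and age can be bounded separately.

\begin{lemma}\label{lem:cover}
Give each interval $(t-k,t]$, $1\leq k<t\leq T$, a weight $v_{t,k}\geq0$. Let $V(S)$ be the total weight of the intervals that $S$ misses. For every $c>0$ there is a randomized rule that decides whether $t\in S$ from the intervals ending by $t$ and satisfies, for every schedule $S^*$,
\[
\E|S|\leq|S^*|+\frac{V(S^*)}c,\qquad \E V(S)\leq V(S^*)+\frac c2|S^*| .
\]
\end{lemma}

\begin{IEEEproof}
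Start with $y_t=0$ for all $t$, and write $y(I)=\sum_{t\in I}y_t$. Process the intervals in order of their right endpoints. An interval $I$ with weight $v$ and right endpoint $t$ raises $y_t$ by
\[
x_I=\min\{v/c,\,(1-y(I))^+\}.
\]
Draw $U$ uniformly from $[0,1)$. Put $t$ in $S$ if $(\sum_{s<t}y_s,\sum_{s\leq t}y_s]$ meets $U+\mathbb Z$. Then $\E|S|=\sum_Ix_I$, and $S$ misses $I$ with probability $(1-y(I))^+$.

The intervals missed by $S^*$ contribute at most $V(S^*)/c$ to $\E|S|$ and at most $V(S^*)$ to $\E V(S)$. Now fix $\sigma\in S^*$, and let $x_1,x_2,\ldots$ be the increments of the intervals containing $\sigma$, in order. After the $i$th of these is processed, its $y$-value is at least $s_i=x_1+\cdots+x_i$. Hence $s_i\leq1$ for all $i$. If this interval can be missed, its weight equals $cx_i$. These intervals therefore contribute at most $1$ to $\E|S|$, and at most $c\sum_ix_i(1-s_i)\leq c/2$ to $\E V(S)$.
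\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gm}]
Take $v_{t,k}=w_t$. Then $V=C$ and the rule has lookahead $1$. From \eqref{eq:dual},
\[
a_1\leq\Omega+A+cM/2+WA/c .
\]
The infimum over $c$ is $a_\infty+\sqrt{2WMA}$, and Lemma~\ref{lem:W} gives \eqref{eq:gm1}.

Delaying every refresh by one slot turns lookahead $1$ into lookahead $0$. The delay raises $Y_t$ only for $t\in S$, by at most the distance to the preceding element of $S\cup\{1\}$. These distances sum to at most $T$, so $C$ rises by at most $T\max_r\omega(r)$. The same argument now proves \eqref{eq:gm0}. The delay and \eqref{eq:dual} also give
\begin{equation}\label{eq:delay}
a_0\leq a_1+\sum_n\max_r\omega_n(r).
\end{equation}
Sharpness is proved in Section~\ref{sec:range}.
\end{IEEEproof}

\subsection{The loss with a finite lookahead}

The next theorem is the main result.

\begin{thm}\label{thm:look}
Let $\theta\geq2$, let $L\geq1$ be an integer, and put $z=\theta^2/L$. Let $\Gamma(\theta,L)$ be the supremum of $a_L/a_\infty$ over all instances of Problem~2 with $N/M=\theta$. Then
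\[
\frac{\min\{z,z^{1/4}\}}{5000}\leq\Gamma(\theta,L)-1\leq1500\min\{z,z^{1/4}\}.
\]
The lower bound already holds for identical files.
\end{thm}

Thus a perfect forecast of one whole refresh period, $L=\lceil\theta\rceil$, can still leave a loss of order $\theta^{1/4}$. The upper bound rests on the following lemma, which is proved in the Appendix. It is essential that the coefficient of $|S^*|$ is exactly $W$.

\begin{lemma}\label{lem:look}
Let $L\geq8$, $W>0$, $\rho\geq2$ and $T\geq1$. There is a randomized one-file rule with lookahead $L$ such that, for all weights and every schedule $S^*$,
\begin{multline*}
\E\big[C(S)+W|S|\big]\leq W(|S^*|+1)+700\rho\,C(S^*)\\
+\frac{40}\rho\sqrt{WT\,C(S^*)/L}.
\end{multline*}
\end{lemma}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:look}]
We first use the fixed-horizon argument familiar from \cite{lin}. For $T=L+1$ the policy sees all $T$ weights from the start, so it can minimize $C(S)+W|S|$ exactly. Cut a nearly optimal clairvoyant policy into frames of length $T$, and reset the ages to $1$ at the start of each frame. By stationarity, the expected minima sum over the files to at most $T(A+WM)$. Lemma~\ref{lem:W} gives
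\[
a_L\leq a_\infty+\frac{WN}{L+1}\leq(1+z)a_\infty .
\]
This settles the cases $z\leq1$ and $W=0$, so assume $z>1$ and $W>0$.

If $L\leq7$, then \eqref{eq:basic} and \eqref{eq:gm1} give $a_L/a_\infty-1\leq\sqrt{2\theta}\leq3z^{1/4}$. If $L\geq8$, insert Lemma~\ref{lem:look} into \eqref{eq:dual}. By concavity of the square root and Lemma~\ref{lem:W},
\begin{align*}
a_L&\leq\Omega+700\rho A+\frac{40}\rho\sqrt{WNA/L}\\
&\leq\big(1+700\rho+40\sqrt z/\rho\big)a_\infty .
\end{align*}
Choose $\rho=2z^{1/4}$.
\end{IEEEproof}

\subsection{A matching example}

In the example, a small demand precedes a large one by just more than the cache can foresee when it has to act. Regular spikes use up the rest of the bandwidth at little cost in age.

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:look}]
Set
\begin{gather*}
\eps=\min\{1/4,z^{-1/4}\},\qquad \ell=\lceil L/\eps^2\rceil,\\
g=\lfloor\theta/2\rfloor\geq\theta/4,\qquad f=\lceil4\ell/\theta\rceil .
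\end{gather*}
Each file runs through independent episodes with three stages.
\begin{itemize}
\item A \emph{main part} has $\ell+L$ slots. Its slot $\ell$, the \emph{probe}, has weight $\eps/\ell$. With probability $1-\eps$, its last slot carries a \emph{burst} of weight $1/\ell$. The coin is tossed on entering that slot.
\item A pause follows, whose length is geometric on $\{0,1,\ldots\}$.
\item Finally come $f$ \emph{fillers} of $g$ slots each. The last slot of each filler has weight $1/g$.
\end{itemize}
All other weights are zero for now. The mean of the pause is chosen so that the mean episode length is $P=\theta(f+1-\eps)$. This is possible because $\ell+L+fg\leq f\theta$. The positions in the episode, with two modes for the last slot of the main part and one for the pause, form a finite irreducible chain.

Consider any policy with lookahead $L$, and charge it $C(S)+|S|$. A filler either contains a refresh or has $Y_t\geq g$ in its last slot, so it costs at least $1$. A main part with a refresh at or before the probe also costs at least $1$. Whether there is such a refresh is independent of the coin. If there is none, the probe costs at least $\eps$, and with probability $1-\eps$ the burst forces a further cost of at least $1$. Each main part thus costs at least $1$ in expectation. It follows that
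\[
\frac{a_L-\Omega}N\geq\frac{f+1}P-\frac1\theta=\frac\eps P .
\]

A clairvoyant policy refreshes at the last slot of every filler, and at the probe exactly when a burst follows. Its rate per file is $(f+1-\eps)/P=1/\theta$. An unrefreshed probe has $Y_t=\ell$, and a burst has $Y_t=L$. Hence
\[
\frac{a_\infty-\Omega}N\leq\frac{\eps^2+L/\ell}P\leq\frac{2\eps^2}P\leq\frac{\eps}{2P}.
\]

Put $\zeta=1/(z\eps^2)$. Then $1/\ell\leq\eps^2\leq\zeta$, $\ell/\theta^2\leq2\zeta$, and $1/\theta\leq z^{-1/2}\leq\zeta$. So $f/g\leq16\ell/\theta^2+4/\theta\leq36\zeta$, and
\[
Pa_\infty/N\leq f/g+1/\ell+2\eps^2\leq39\zeta .
\]
Consequently
\[
\frac{a_L}{a_\infty}-1\geq\frac{z\eps^3}{78}=\frac{\min\{z/64,z^{1/4}\}}{78}.
\]
To make the weights positive, add $\eta$ to each. This cannot lower $a_L$. It raises the cost of the clairvoyant policy by $O(\eta)$, because that policy has finite mean age. Let $\eta\to0$.
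\end{IEEEproof}

\section{Sharp Results in an Asymptotic Regime}\label{sec:asymp}

\subsection{Popularities with a bounded range}\label{sec:range}

The last example uses very unequal weights. If their ratio is bounded, a second fourth-root law appears, and we can identify its constant.

\begin{thm}\label{thm:kappa}
For $\kappa,\theta>1$, let $G(\kappa,\theta)$ be the supremum of $a_0/a_\infty$ over instances of Problem~2 with identical files, $N/M=\theta$ and $\max_r\omega(r)\leq\kappa\min_r\omega(r)$. Then
\[
G(\kappa,\theta)\leq\sqrt{\frac{1+\sqrt\kappa}2}+2+\frac{4\kappa}\theta .
\]
Conversely, as $\kappa\to\infty$,
\[
\liminf_{\theta\to\infty}G(\kappa,\theta)\geq(1-o(1))\frac{\kappa^{1/4}}{\sqrt2}.
\]
\end{thm}

\begin{IEEEproof}[Proof of the upper bound]
Scale the weights into $[1,\kappa]$, and set
\[
\beta=\overline\omega-1,\qquad\delta=\frac{\beta\theta}{\kappa-1},\qquad B=\frac{\theta+\beta\delta}2 .
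\]
The inequality $2\beta\leq(\sqrt\kappa-1)+\beta^2/(\sqrt\kappa-1)$ gives
\begin{equation}\label{eq:sqB}
\frac{\asq}N=\frac{\theta(1+\beta)}2\leq\frac{1+\sqrt\kappa}2\,B .
\end{equation}

Apply Lemma~\ref{lem:cover} with $v_{t,k}=\one\{k>\theta\}+(w_t-1)\one\{k>\delta\}$. The part of $w_tX_t$ that $V$ does not count is
\begin{equation}\label{eq:rest}
\sum_{0\leq k\leq\theta}\one\{Y_t\geq k\}+(w_t-1)\sum_{0\leq k\leq\delta}\one\{Y_t\geq k\}.
\end{equation}
Its mean is at most $\kappa+2B$ under every policy. Under a feasible policy, the expected long-run fraction of pairs $(n,t)$ with $Y_{n,t}<k$ is at most $k/\theta$. The long-run mean of \eqref{eq:rest} is then at least
\[
\sum_{0\leq k\leq\theta}\Big(1-\frac k\theta\Big)+\sum_{0\leq k\leq\delta}\Big(\beta-\frac{(\kappa-1)k}\theta\Big)\geq B,
\]
by comparison with the corresponding integrals. So $A':=a_\infty/N-B$ is non-negative, and in the limit it bounds the clairvoyant $V$-cost per file and slot.

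Now delay the rule of Lemma~\ref{lem:cover} by one slot and optimize $c$, as in Theorem~\ref{thm:gm}. This yields
\[
a_0/N\leq2\kappa+2B+A'+2\sqrt{A'\asq/N}.
\]
The claim follows from \eqref{eq:sqB}, $B\geq\theta/2$, and $2\sqrt{A'B}\leq A'+B=a_\infty/N$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound and of sharpness in Theorem~\ref{thm:gm}]
We embed a ski-rental distribution in the popularity chain. Fix $\eps,\mu\in(0,1/2)$. For large $\theta$, set
\[
\ell=\lceil(1-\eps)\theta\rceil,\quad m=\lceil\mu\ell\rceil,\quad k=\lceil\eps m\rceil,\quad p=1-k/m .
\]
An episode has $\ell$ slots of weight $1$, followed by a burst of $\Delta$ slots of weight $\kappa$. The length $\Delta$ takes each of the values $1,\ldots,k$ with probability $1/m$. Otherwise $\Delta=m$, and we call the burst \emph{full}. Episodes are independent, and the mode is the position in the episode.

Charge a policy with lookahead $0$ its AoI plus a price $F=p\kappa\ell m$ per download. Condition on the earlier episodes, the other files and the private randomness. This fixes the position of the first download of the episode, provided the episode lasts that long. Until then, each burst slot costs at least $\kappa\ell$. A download before the burst costs $F$. A first download in burst slot $j$ costs at least
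\[
\kappa\ell\,\E\min\{\Delta,j\}+F\Pr(\Delta\geq j)\geq\kappa\ell pj+F\Big(1-\frac jm\Big)=F .
\]
Never downloading costs at least $\kappa\ell\,\E\Delta\geq F$. Episodes last at most $\ell+m$ slots, so $a_0/N\geq F/(\ell+m)-F/\theta$. Therefore
\begin{equation}\label{eq:exlow}
\liminf_{\theta\to\infty}\frac{a_0}{N\ell}\geq(1-\eps)\kappa\mu(\eps-\mu).
\end{equation}

A clairvoyant policy refreshes at the first slot of each full burst. Its rate per file is at most $p/\ell\leq1/\theta$. The mean number of episodes between two full ones is $(1-p)/p$. Before any refresh in the current episode, the mean age at position $i$ is thus at most $r+i$, whatever the current $\Delta$, where $r=m+(\ell+m)(1-p)/p$. The mean cost of an episode is at most
\[
\ell r+\frac{\ell(\ell+1)}2+\kappa\frac{m(m+1)}2+\kappa(r+\ell+m)\frac{k(k+1)}{2m}.
\]
Episodes last at least $\ell$ slots, so
\begin{equation}\label{eq:exup}
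\limsup_{\theta\to\infty}\frac{a_\infty}{N\ell}\leq\frac{1+\kappa\mu^2+\kappa\mu\eps^2}2\big(1+O(\eps+\mu)\big),
\end{equation}
with an absolute implied constant.

Take $\mu=\kappa^{-1/2}$ and let $\kappa\to\infty$. For $\eps=\sqrt2\,\kappa^{-1/4}$, the right sides of \eqref{eq:exlow} and \eqref{eq:exup} are asymptotic to $\sqrt2\,\kappa^{1/4}$ and $2$. This proves Theorem~\ref{thm:kappa}.

For $\eps=\kappa^{-1/8}$, they are asymptotic to $\sqrt\kappa\,\eps$ and $\sqrt\kappa\,\eps^2/2$. Moreover,
\[
\limsup_{\theta\to\infty}\frac{\asq}{N\ell}\leq\frac{1+\kappa\mu}{2(1-\eps)}\sim\frac{\sqrt\kappa}2 ,
\]
and $\kappa/\ell\to0$ as $\theta\to\infty$. So $(a_0-N\kappa-a_\infty)/\sqrt{a_\infty\asq}$ can exceed any number below $2$. This proves sharpness of \eqref{eq:gm0}, and by \eqref{eq:delay} also of \eqref{eq:gm1}.
\end{IEEEproof}

\subsection{The per-slot constraint}

We now pass to Problem~1 in the asymptotic regime of \cite{tang}. The idea of following a simulated relaxed policy is due to Hong et al.\ \cite{hong}. We give a direct proof that allows lookahead.

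\begin{thm}\label{thm:hard}
Fix $\theta>1$, $L\in\{0,1,\ldots,\infty\}$, and the common chain and weights of identical files. Then $a_L/N$ does not depend on $N$, and $a_L^{\mathrm{hard}}/a_L\to1$ as $N\to\infty$.
\end{thm}

\begin{IEEEproof}
Let $\alpha$ be the relaxed value for one file with rate $1/\theta$. Independent copies of a one-file policy give $a_L\leq N\alpha$. Conversely, one file can take a uniformly random index in an $N$-file policy and simulate the other files. Hence $N\alpha=a_L\leq a_L^{\mathrm{hard}}$.

Fix $\eta>0$. The one-file value is convex in the rate, and so continuous. There is therefore a $T$-slot policy that downloads in its last slot, has expected AoI at most $\alpha+\eta$ per slot, and makes $D<T/\theta$ downloads on average. Let file $n$ simulate it in frames starting at the slots congruent to $n$ modulo $T$.

The downloads proposed in a slot are independent across files, and their mean number is at most $\lceil N/T\rceil D$. By Chebyshev's inequality, their number exceeds $M$ with probability $O(1/N)$. In that case serve only the files whose frames end, of which there are at most $\lceil N/T\rceil\leq M$ for large $N$. Otherwise serve all proposals.

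After the first $2T$ slots, all ages are at most $T$. They equal the simulated ages unless the current frame has had an overflow. For fixed $T$, the AoI per file is thus at most $\alpha+\eta+O(1/N)$.
\end{IEEEproof}

Both of our examples have identical files. So, for identical files, the upper and lower bounds of Theorems~\ref{thm:gm}--\ref{thm:kappa} hold for Problem~1 when the limit $N\to\infty$ is taken first.

\section{Conclusion}\label{sec:ccl}

Under an average bandwidth constraint, we determined the order of the worst loss caused by a finite lookahead $L\geq1$, for all $\theta\geq2$. For identical files with a bounded popularity range, we found the asymptotic constant of the worst loss of the causal optimum of \cite{tang}. These are worst-case statements: the number of modes in the examples grows with the parameters, and particular chains may gain much less from prediction. We have not optimized the constants in Theorem~\ref{thm:look}. The worst ratios for a fixed number of modes, and for the per-slot constraint at finite $N$, are not determined here.

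\appendix[Proof of Lemma~\ref{lem:look}]

The rule first chooses random \emph{triggers}, and then uses its lookahead to place refreshes near them. The weights and $S^*$ are fixed throughout. Set
\[
\lambda=\lfloor(L-1)/7\rfloor\geq L/14,\qquad H=W/24,\qquad c=H/\rho,
\]
so that $2c\leq H$.

\subsection{Choosing the triggers}

Let $Q(\tau,t)=\sum_{\tau<u\leq t}w_u(u-\tau)$. Let $\phi(\tau,h)$ be the first $t\leq T$ with $Q(\tau,t)>h$, or $T+1$ if there is none. Put $t_0=1$. Given $\tau=t_{j-1}\leq T$, form block $j$ as follows.
\begin{itemize}
\item Draw $h$ uniformly from $[c,2c]$, and put $t_j^\circ=\phi(\tau,h)$. The block is \emph{long} if $t_j^\circ>\tau+\lambda$.
\item A long block is \emph{promoted} with probability $1/\rho$. In that case, redraw $h$ uniformly from $[H,2H]$.
\item Let $h_j$ be the final value of $h$. The trigger is $t_j=\phi(\tau,h_j)$, and the block is $(t_{j-1},t_j]$.
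\end{itemize}
Note that $t_j\geq t_j^\circ$ and $Q(t_{j-1},t_j-1)\leq h_j$. The last trigger is $T+1$.

Let $b_j=t_j-t_{j-1}$, $D_0=0$ and $D_j=\min\{\lfloor b_j/6\rfloor,\lambda\}$. Block $j$ contains the disjoint sets
\[
J_j=[t_j-D_j,\,t_j],\qquad Z_j=(t_{j-1}+D_{j-1},\,t_j-D_j),
\]
of which the second may be empty. A schedule is \emph{admissible} if it meets every $J_j$ and avoids every $Z_j$.

\subsection{Placing the refreshes}

We construct, with lookahead $L$, a schedule $S$ such that
\begin{equation}\label{eq:place}
C(S)+W|S|\leq3C(S')+W|S'|
\end{equation}
for every admissible $S'$.

Call $j$ a \emph{cut} if block $j+1$ exists and $b_{j+1}>3D_j$. In particular, $0$ is a cut. For a cut $j$, put $e_j=t_j+2D_j$. Then
\[
t_{j+1}-D_{j+1}\geq t_j+\tfrac56b_{j+1}>e_j .
\]
So, for admissible $S'$, the last element of $S'\cup\{1\}$ not exceeding $e_j$ lies in $[t_j-D_j,t_j+D_j]$.

Split the slots into \emph{segments} $(e_j,e_k]$, where $j<k$ are consecutive cuts. The last segment ends at $T+1$, and for it $k$ denotes the last block. For $u$ in a segment starting at $e_j$, let $\tilde Y_u=Y_u$ if there is a refresh in $(e_j,u]$, and let $\tilde Y_u=u-t_j+D_j$ otherwise. Since $u-t_j>2D_j$, every admissible schedule has
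\[
Y_u\leq\tilde Y_u\leq3Y_u .
\]
Both admissibility and the objective $\sum_uw_u\tilde Y_u+W|S|$ separate over the segments, because $J_{j+1},\ldots,J_k$ lie inside the segment. Let $S$ minimize this objective in each segment, subject to admissibility. Then \eqref{eq:place} holds.

It remains to check the lookahead. The first slot of the segment where a refresh is allowed is $s=t_{j+1}-D_{j+1}$. The rule recognizes this slot in time, since it sees triggers at least $\lambda$ slots ahead. For $j<i<k$ we have $b_{i+1}\leq3D_i$, and so $D_{i+1}\leq D_i/2$. Hence
\[
t_k+3D_k\leq s+D_{j+1}+3\sum_{i=j+1}^kD_i\leq s+7\lambda\leq s+L-1 .
\]
The random draws and the weights up to $t_k+3D_k$ determine the end of the segment, its constraints and its objective. All of these are therefore known when the decision about $s$ is made.

\subsection{Comparing with an arbitrary schedule}

Add $T+1$ to $S^*$. This accounts for the extra $W$ in the lemma. Write $C^*=C(S^*)$ and $Y_u^*=Y_u(S^*)$, and let $k_j=|S^*\cap Z_j|$.

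Obtain an admissible schedule $S'$ from $S^*$ by deleting the refreshes in every $Z_j$, and adding $t_j$ whenever $S^*$ misses $J_j$. We can have $Y_u(S')>Y_u^*$ only if $t_{j-1}+D_{j-1}<u<t_j$ for some $j$ with $k_j\geq1$. For such $u$,
\[
Y_u(S')\leq u-t_{j-1}+D_{j-1}\leq2(u-t_{j-1}).
\]
So block $j$ adds at most $2h_j\one\{k_j\geq1\}$ to the cost. By \eqref{eq:place},
\begin{equation}\label{eq:G}
C(S)+W|S|\leq3C^*+W|S^*|+\sum_jG_j,
\end{equation}
where
\[
G_j=6h_j\one\{k_j\geq1\}+W\big(\one\{S^*\cap J_j=\emptyset\}-k_j\big).
\]
We always have $6h_j\leq W/2$. If the block is not promoted, then $6h_j\leq W/(2\rho)$.

Call block $j$ \emph{paid} if $6Y^*_{t_j}\geq b_j$, and let $K$ be the number of paid blocks. Let $\sigma_j$ and $\sigma_j'$ be the first and second elements of $S^*$ after $t_{j-1}+D_{j-1}$, with value $\infty$ if they do not exist. There are three cases.

\emph{(a) $t_j\leq\sigma_j+\lambda$.} We claim that $G_j\leq W\one\{j\text{ is paid}\}$. If $S^*$ meets $J_j$, then $G_j\leq0$. Otherwise $G_j\leq W$, and we check that the block is paid. If $D_j=\lfloor b_j/6\rfloor$, then $Y^*_{t_j}\geq D_j+1>b_j/6$. If not, then $D_j=\lambda<b_j/6$. Since $\sigma_j\geq t_j-\lambda$ and $\sigma_j\notin J_j$, we get $\sigma_j>t_j$. Thus $Y^*_{t_j}\geq b_j-\lambda\geq b_j/6$.

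\emph{(b) $\sigma_j+\lambda<t_j<\sigma_j'$.} Here $\sigma_j\in Z_j$, so $G_j\leq6h_j$.

\emph{(c) $t_j>\sigma_j+\lambda$ and $t_j\geq\sigma_j'$.} Here $\sigma_j\in Z_j$ and $\sigma_j'\in Z_j\cup J_j$, so $G_j\leq6h_j-W\leq-W/2$.

Promotion lets the savings in (c) offset the losses in (b). Only long blocks can be in these two cases. For a long block, condition on all earlier draws and on its first threshold. Let $p_j$ and $p_j'$ be the probabilities of (b) and (c) if it is promoted. If $t_j^\circ>\sigma_j+\lambda$, then $p_j+p_j'=1$. The conditional mean contribution of (b) and (c) to $G_j$ is therefore at most
\[
\frac W{2\rho}\one\{t_j^\circ>\sigma_j+\lambda\}+\frac W{2\rho}(p_j-p_j')\leq\frac W\rho\,p_j .
\]
Consequently
\begin{equation}\label{eq:sumG}
\E\sum_jG_j\leq W\,\E K+\frac W\rho\,\E\sum_{j\text{ long}}p_j .
\end{equation}

\subsection{Bounding the two terms}

A paid trigger is at some slot $u\leq T$, since $Y^*_{T+1}=0$. If its block starts at $\tau$, the final threshold lies in $[Q(\tau,u-1),Q(\tau,u))$. This interval has length $w_u(u-\tau)\leq6w_uY_u^*$.

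For an unpromoted block, this requires $\tau<u$ and $Q(\tau,u-1)\leq2c$. At most two blocks satisfy these two conditions. If there were three, the first two would end before $u$, and each would contribute more than $c$ to $Q(\tau,u-1)$ for the earliest start $\tau$. In the same way, at most two promoted blocks have $\tau<u$ and $Q(\tau,u-1)\leq2H$. In each case the conditions are determined before the relevant threshold is drawn. The densities of the thresholds are $1/c$ and $1/H$, so summing over $u$ gives
\begin{equation}\label{eq:K}
\E K\leq12\Big(\frac1c+\frac1H\Big)C^*\leq\frac{18C^*}c=\frac{432\rho\,C^*}W .
\end{equation}

Next, $p_j=0$ if $\sigma_j>T$. Fix $\sigma\in S^*$ with $\sigma\leq T$. Let $\sigma^-$ and $\sigma'$ be its predecessor and successor in $S^*\cup\{1\}$, and put
\[
\ell_\sigma=\sigma-\sigma^-,\qquad C_\sigma=\sum_{\sigma\leq u<\sigma'}w_u(u-\sigma).
\]
Then $\sum_\sigma\ell_\sigma\leq T$ and $\sum_\sigma C_\sigma\leq C^*$. A long block with $\sigma_j=\sigma$ starts at some $\tau\in[\sigma^--\lambda,\sigma)$. For $u>\sigma+\lambda$, this implies $u-\tau\leq(u-\sigma)(2+\ell_\sigma/\lambda)$. Hence
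\begin{align*}
p_j&\leq\min\Big\{1,\ \frac1H\sum_{\sigma+\lambda<u<\sigma'}w_u(u-\tau)\Big\}\\
&\leq\frac{2C_\sigma}H+\sqrt{\frac{C_\sigma\ell_\sigma}{\lambda H}} .
\end{align*}

Long blocks have length greater than $\lambda$. So, among the long blocks with $\sigma_j=\sigma$, at most one has $\tau<\sigma^-$, and at most one contains $\sigma$. Every other one has $\sigma^-\leq\tau<t_j<\sigma$, and is therefore paid. We use $p_j\leq1$ for these, and Cauchy--Schwarz for the rest:
\begin{equation}\label{eq:p}
\sum_{j\text{ long}}p_j\leq K+\frac{4C^*}H+2\sqrt{\frac{TC^*}{\lambda H}} .
\end{equation}

Combining \eqref{eq:sumG}--\eqref{eq:p} with $\rho\geq2$, $H=W/24$ and $\lambda\geq L/14$ gives
\[
\E\sum_jG_j\leq(648\rho+48)C^*+\frac2\rho\sqrt{336\,WTC^*/L}.
\]
Substituting into \eqref{eq:G} proves Lemma~\ref{lem:look}. \hfill$\blacksquare$

\end{document}
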